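# Zero-Error E_γ-Mixing Time Without the Stationary Distribution

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how slowly a Markov chain can mix in the zero-error E_γ sense if it mixes quickly in χ²-divergence. For every fixed γ > 1, the largest zero-error E_γ-mixing time among chains with k states and χ²-mixing time at most t is k + t log₂ min{k, t} + O(t). Neither reversibility nor a lower bound on the stationary probabilities is assumed. As an application, we characterize the local privacy profiles that repeated composition turns into pure privacy. We also show that k rounds of a mechanism with k outputs convert order-two Rényi local privacy into pure local privacy with the same parameter. Both the number of rounds and the parameter are optimal.**

## I. Introduction

Let $\mathsf K$ be the kernel of an irreducible and aperiodic Markov chain $\{X_n\}_n$ on a set $\mathcal X$ of $k\ge2$ states, and let $Q^*$ be its stationary distribution. Zamanlooy, Asoodeh, Diaz and Calmon [1] measured convergence to $Q^*$ in $\mathsf E_\gamma$-divergence. They observed that, for $\gamma>1$, this divergence reaches zero after a finite time $t^{\mathsf K}_\gamma(0)$. If $\tau^{\mathsf K}_1$ is the total variation mixing time and $Q^*_{\min}=\min_xQ^*(x)$, their argument gives, for $1<\gamma\le2$,

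$$t^{\mathsf K}_\gamma(0)\le \tau^{\mathsf K}_1\left\lceil\log_2\frac1{(\gamma-1)Q^*_{\min}}\right\rceil .\tag{1}$$

The quantity $Q^*_{\min}$ may be unknown and arbitrarily small. It is removed in [1, Theorem 4] for kernels that already satisfy pure local differential privacy (LDP). It remains in [1, Lemma 3], which converts approximate LDP into pure LDP by composing a mechanism with itself. Later work extends the underlying strong data processing inequalities (SDPI) to approximate and quantum privacy [2, 3], to pointwise maximal leakage [4], and to Rényi divergences [5]. To our knowledge, the passage from an approximate guarantee to an exact one still involves a smallest probability or eigenvalue.

This paper asks when $Q^*_{\min}$ can be removed, and what replaces it. Total variation mixing is not enough, as we recall in Section II, so we assume a bound on the $L^p$-mixing time $\tau^{\mathsf K}_p$ for some $p>1$. For reversible chains, it is classical that $t^{\mathsf K}_\gamma(0)=O(\tau^{\mathsf K}_p)$ [6, 7]. Without reversibility, that argument also needs the mixing time of the reversed chain [8]. Hypercontractivity, in the manner of [9], avoids the reversed chain but loses a factor of order $\log\log(1/Q^*_{\min})$. Closest in spirit to our question is the work of Jerison [10], which bounds the total variation mixing time using only the absolute spectral gap and the number of states.

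Our answer is expressed through the function

$$\Psi_p(k,t):=k+t\log_p\min\{k,t\}.\tag{2}$$

The results are the following.

- Theorem 1 shows that $\tau^{\mathsf K}_p\le t$ implies $t^{\mathsf K}_\gamma(0)\le\Psi_p(k,t)+O(t)$, where the implied constant depends only on $p$ and $\gamma$. The bound also holds for the two-sided $L^\infty$-mixing time.
- Theorem 2 gives, for all $k$ and $t$, a chain with $\tau^{\mathsf K}_p\le t$ and $t^{\mathsf K}_\gamma(0)\ge\Psi_p(k,t)-O(t)$. Thus both terms in (2) are necessary, with their leading constants.
- Theorem 3 addresses the self-composition problem of [1, Scenario II]. A positive privacy profile guarantees pure LDP after a bounded number of compositions if and only if it decays polynomially. That number is then $k+O(1)$.
- Theorem 4 proves the sharp inequality $D_\infty(\mathsf K^k)\le D_2(\mathsf K)$ between pure and Rényi privacy levels. It remains true with arbitrary processing between rounds.

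**Notation.** We write $\mathcal P(\mathcal X)$ for the set of distributions on $\mathcal X$, and $\mathbb P_x$ for the law of the chain started at $x$. The product $\mathsf K\mathsf W$ applies $\mathsf K$ first. We set $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$, $a\vee b=\max\{a,b\}$, $(a)_+=a\vee0$ and $p'=p/(p-1)$. Logarithms without a base are natural.

## II. Preliminaries

### A. E_γ-Divergence and Contraction

For $\gamma\ge1$, let $\mathsf E_\gamma(P\|Q)=\sum_x(P(x)-\gamma Q(x))_+$. The contraction coefficient of a kernel under this divergence is [11]

$$\eta_\gamma(\mathsf K)=\max_{x,x'}\mathsf E_\gamma\big(\mathsf K(\cdot|x)\|\mathsf K(\cdot|x')\big).$$

The case $\gamma=1$ is Dobrushin's coefficient $\eta_{\mathsf{TV}}(\mathsf K)$, which is submultiplicative.

### B. Mixing Times

Until Section V, all chains are irreducible and aperiodic. Let $f_{n,x}(y)=\mathsf K^n(y|x)/Q^*(y)$, and let $\|\cdot\|_p$ be the norm of $L^p(Q^*)$. Define

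$$t^{\mathsf K}_\gamma(0)=\min\{n\ge1:\ f_{n,x}(y)\le\gamma\ \text{ for all }x,y\},$$

$$\tau^{\mathsf K}_p=\min\{n\ge1:\ \|f_{n,x}-1\|_p\le\tfrac12\ \text{ for all }x\}.$$

The first is the earliest time at which $\mathsf E_\gamma(\mathsf K^n(\cdot|x)\|Q^*)=0$ for all $x$. The times $\tau^{\mathsf K}_1$ and $\tau^{\mathsf K}_2$ are the total variation and $\chi^2$-mixing times at error $1/4$. Both defining conditions persist at later times, because $f_{n+1,x}$ is a convex combination of the functions $f_{n,u}$.

The identity $f_{n+m,x}-1=\sum_u(\mathsf K^m(u|x)-Q^*(u))f_{n,u}$ gives, for $1\le p\le\infty$,

$$\|f_{n+m,x}-1\|_p\le2\,\eta_{\mathsf{TV}}(\mathsf K^m)\max_u\|f_{n,u}\|_p.\tag{3}$$

Moreover, $\eta_{\mathsf{TV}}(\mathsf K^t)\le1/2$ whenever $t\ge\tau^{\mathsf K}_p$.

No function of $k$ and $\tau^{\mathsf K}_1$ bounds $t^{\mathsf K}_\gamma(0)$. Indeed, the kernel $\mathsf K(y|x)=\frac14\mathbf 1\{y=x\}+\frac34Q^*(y)$ has $\tau^{\mathsf K}_1=1$ and $\mathsf K^n(x|x)\ge4^{-n}$. Hence $t^{\mathsf K}_\gamma(0)\ge\log_4(1/(\gamma Q^*_{\min}))$, even for $k=2$.

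## III. Mixing Time Through Loop Erasure

This section shows that the obstruction above disappears for every $p>1$.

**Theorem 1.** *For each $p\in(1,\infty)$ there is a constant $C_p$ with the following property. Let $\mathsf K$ have $k$ states, let $t\ge\tau^{\mathsf K}_p$ be an integer, and let $\gamma>1$. Then there is a positive integer*

$$n\le\Psi_p(k,t)+t\left(C_p+\Big(\log_2\frac1{\gamma-1}\Big)_+\right)$$

*such that $|f_{n,x}(y)-1|\le\gamma-1$ for all $x,y$. In particular, $t^{\mathsf K}_\gamma(0)\le n$.*

The proof combines two propositions, one for states of large stationary probability and one for the remaining states. Both use only the fact that

$$\|f_{n,x}\|_p\le2\qquad\text{for all }x\text{ and all }n\ge t.\tag{4}$$

The first is a standard hypercontractive iteration (cf. [9]).

**Proposition 1.** *If $m\ge1$ and $n\ge mt$, then $f_{n,x}(y)\le2^{p'}Q^*(y)^{-1/p^m}$.*

*Proof.* The operator $\mathsf T\phi=\sum_uQ^*(u)\phi(u)f_{t,u}$ maps the density of $P$ to that of $P\mathsf K^t$. By (4), $\|\mathsf T\phi\|_p\le2\|\phi\|_1$. Since $\mathsf T1=1$, Jensen's inequality gives $(\mathsf T\phi)^q\le\mathsf T(\phi^q)$ for $\phi\ge0$ and $q\ge1$. Therefore

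$$\|\mathsf T\phi\|_{pq}\le2^{1/q}\|\phi\|_q.$$

Starting from $f_{n-mt,x}$ and taking $q=1,p,\dots,p^{m-1}$ in turn yields $\|f_{n,x}\|_{p^m}\le2^{p'}$, which implies the claim. ∎

Label the states $1,\dots,k$ so that $Q^*(1)\ge\dots\ge Q^*(k)$, and put $s=k\wedge t$. Let $h$ be the largest $i$ such that

$$Q^*(i)\ge2^{-8p'(s+i)},$$

with $h=0$ if there is none. We call the states $1,\dots,h$ *heavy* and the others *light*. A long path through light states must spend many steps in loops. The next result shows that these loops are unlikely enough to compensate for arbitrarily small stationary probabilities.

**Proposition 2.** *If $N\ge k-h+(8p'+2)t$, then for all $x,y$,*

$$\mathbb P_x(X_1,\dots,X_N>h,\ X_N=y)\le Q^*(y).$$

*Proof.* For a light state $z$, let $S_z=\{z,\dots,k\}$ and $\theta_z=Q^*(z)^{-1/(8p't)}$. The definition of $h$ gives

$$\theta_z^t>2^{s+z}.\tag{5}$$

*Step 1: Leaving $S_z$.* We have

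$$Q^*(S_z)\le Q^*(z)^{1/2}\sum_{i\ge z}2^{-4p'(s+i)}\le2^{-p'}Q^*(z)^{1/2}.$$

Hölder's inequality and (4) then give, for all $x$ and $n\ge t$,

$$\mathsf K^n(S_z|x)\le2Q^*(S_z)^{1/p'}\le\theta_z^{-4t}.\tag{6}$$

By the Markov property, for all $x$ and $n$,

$$\mathbb P_x(X_1,\dots,X_n\in S_z)\le\theta_z^{-4t\lfloor n/t\rfloor}\le\theta_z^{t-n}.\tag{7}$$

*Step 2: Weighted loops.* For $w\in V\subseteq S_z$, define

$$u_n=\mathbb P_w(X_1,\dots,X_n\in V,\ X_n=w),\qquad g_{w,V}(\lambda)=\sum_{n\ge0}u_n\lambda^n,$$

where $u_0=1$. Concatenating loops shows that $u_n^t\le u_{nt}$. Applying (7) to $z$ and (6) to $w$, we obtain

$$u_n\le\theta_z^{-4n}\wedge\theta_w^{-4}\qquad(n\ge1).\tag{8}$$

We claim that, for distinct states $w_1,\dots,w_\ell$ with $w_j\in V_j\subseteq S_z$,

$$\prod_{j=1}^\ell g_{w_j,V_j}(\theta_z)\le2^s\prod_{j=1}^\ell g_{w_j,V_j}(1).\tag{9}$$

Suppose first that $s=k$. Write $g_{w,V}=1/(1-F)$, where $F$ is the generating function of first returns to $w$ inside $V$. By (8), $g_{w,V}(\theta_z^2)$ is finite, so $F(\theta_z^2)<1$. The Cauchy–Schwarz inequality gives

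$$F(\theta_z)\le\sqrt{F(1)F(\theta_z^2)}\le\frac{1+F(1)}2.$$

Thus $g_{w,V}(\theta_z)\le2g_{w,V}(1)$, and (9) follows because $\ell\le k$.

Suppose now that $s=t$. By (5), $\theta_z\ge2$ and $\theta_w\ge2^{1+w/t}$. By (8), $u_n\le\theta_z^{-2n}\theta_w^{-2}$ for $n\ge1$. Hence

$$g_{w,V}(\theta_z)\le1+\theta_w^{-2}\le1+\tfrac14\,4^{-w/t}.$$

Since $\sum_{w\ge1}4^{-w/t}\le t$, the left side of (9) is at most $e^{t/4}\le2^t$. As $g_{w,V}(1)\ge1$, the claim follows in this case too.

*Step 3: Erasing loops.* Fix $y$, and define

$$\Gamma_z(n)=\mathbb P_z(X_1,\dots,X_n>z,\ X_n=y),\qquad G_z(\lambda)=\sum_{n\ge0}\Gamma_z(n)\lambda^n.$$

We use the usual loop-erasure decomposition [12]. Given a path counted by $\Gamma_z(n)$, let $w_0=z$, and let $w_j$ be the state that follows the last visit to $w_{j-1}$. This produces distinct states $w_0,\dots,w_\ell=y$. The path consists of the steps $w_{j-1}\to w_j$, each followed by a possibly empty loop at $w_j$ inside $V_j=S_z\setminus\{w_0,\dots,w_{j-1}\}$. The decomposition is a bijection, so

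$$G_z(\lambda)=\sum_{(w_0,\dots,w_\ell)}\lambda^\ell\prod_{j=1}^\ell\mathsf K(w_j|w_{j-1})\,g_{w_j,V_j}(\lambda).$$

The sum runs over the self-avoiding paths from $z$ to $y$ in $S_z$, all of which have $\ell\le k-h$.

In the two-sided stationary chain, $Q^*(z)\Gamma_z(n)$ is the probability of the event

$$\{X_{-n}=z,\ X_{-n+1},\dots,X_0>z,\ X_0=y\}.$$

These events are disjoint for different $n$, so $Q^*(z)G_z(1)\le Q^*(y)$. Together with (9), this gives

$$G_z(\theta_z)\le2^s\theta_z^{k-h}G_z(1)\le2^s\theta_z^{k-h+8p't}Q^*(y).\tag{10}$$

*Step 4: Summation.* Split the event in the proposition according to $z=\min\{X_1,\dots,X_N\}$ and the time $j$ of the last visit to $z$. By (7), (10) and (5), its probability is at most

$$\sum_{z>h}\sum_{j=1}^N\theta_z^{t-j}\,\Gamma_z(N-j)\le\sum_{z>h}\theta_z^{t-N}G_z(\theta_z)\le\sum_{z>h}2^s\theta_z^{-t}Q^*(y)\le Q^*(y).\qquad∎$$

We now combine the two propositions.

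*Proof of Theorem 1.* Set

$$m=\lceil\log_p(8p'(s+h))\rceil,\qquad N=k-h+\lceil(8p'+2)t\rceil,\qquad n_0=mt+N.$$

Every heavy state $w$ has $Q^*(w)\ge2^{-p^m}$. By Proposition 1, $\mathsf K^j(w|x)\le2^{p'+1}Q^*(w)$ for all $j\ge mt$.

Consider the paths of length $n_0$ from $x$ to $y$. Those that visit no heavy state after time $mt$ have total probability at most $Q^*(y)$, by Proposition 2. Split the others according to the time $j$ and location $w$ of their last visit to a heavy state. Their total probability is

$$\sum_{j=mt+1}^{n_0}\sum_{w\le h}\mathsf K^j(w|x)\,\mathbb P_w(X_1,\dots,X_{n_0-j}>h,\ X_{n_0-j}=y).$$

With $Q^*(w)$ in place of $\mathsf K^j(w|x)$, this sum is the stationary probability of a subset of $\{X_{n_0}=y\}$. The displayed sum is therefore at most $2^{p'+1}Q^*(y)$, and so $\|f_{n_0,x}\|_\infty\le2^{p'+2}$. By (3), for every $i\ge0$,

$$\|f_{n_0+it,x}-1\|_\infty\le2^{p'+3-i}.\tag{11}$$

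It remains to bound $n_0$. With an implied constant depending only on $p$,

$$n_0\le\Psi_p(k,t)+\big[t\log_p(1+h/s)-h\big]+O(t).$$

If $s=k$, the bracket is at most $t\log_p2$. If $s=t$, it is at most $t\sup_{u\ge0}(\log_p(1+u)-u)$. In both cases it is at most $t$ times a constant depending on $p$. Taking the least $i$ for which the right side of (11) is at most $\gamma-1$ completes the proof. ∎

## IV. Matching Lower Bound Through Delay Lines

We next show that Theorem 1 is sharp for every relation between $k$ and $t$.

**Theorem 2.** *For each $p\in(1,\infty)$ and $\gamma>1$ there is a constant $C_{p,\gamma}$ with the following property. For all integers $k\ge2$ and $t\ge1$, some chain on $k$ states satisfies $\tau^{\mathsf K}_p\le t$ and*

$$t^{\mathsf K}_\gamma(0)\ge\Psi_p(k,t)-C_{p,\gamma}\,t.$$

The construction is a variant of the winning streak chain [6]. It has a hub $0$ and blocks $B_1,\dots,B_J$, where $B_j$ is a line of $m_j$ states. The chain stays at each state of $B_j$ for a geometric time on $\{1,2,\dots\}$ with mean $\mu_j\ge1$, and then advances. We require $m_j\mu_j\le t$. Put $\xi=1/(8\gamma)$ and

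$$\beta_0=1,\qquad\beta_j=2^{-j}\left(\frac{\xi\beta_{j-1}\mu_j}{6t}\right)^p\quad(j\in[J]),\qquad\beta_{J+1}=0.\tag{12}$$

On leaving the last state of $B_j$, the chain enters the first state of $B_{j+1}$ with probability $\beta_{j+1}/\beta_j$, and otherwise goes to the hub. From the hub, it enters the first state of $B_1$ with probability $\beta_1/t$, and otherwise stays put.

This chain is irreducible and aperiodic. Balancing flows gives

$$Q^*(y)=Q^*(0)\,\beta_j\mu_j/t\qquad(y\in B_j).\tag{13}$$

Since $\sum_{j\ge1}\beta_j\le1$, we have $Q^*(0)\ge1/2$. Let $T_j$ be the duration of one passage through $B_j$, which is a sum of $m_j$ independent geometric variables.

**Lemma 1.** *If $\mathbb P(T_j>t)\le\beta_j$ for all $j\in[J]$, then $\tau^{\mathsf K}_p\le t$.*

*Proof.* There are three ways to be in $B_j$ at time $t$:

- The chain starts in $B_j$ and has not left it. This has probability at most $\beta_j$.
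- It starts in an earlier block and reaches $B_j$ without visiting the hub. This has probability at most $\beta_j/\beta_{j-1}$.
- It leaves the hub at one of the $t$ steps and reaches $B_j$ on that excursion. This has probability at most $\beta_j$.

Hence $\mathsf K^t(B_j|x)\le3\beta_j/\beta_{j-1}$. By (13) and (12),

$$\sum_{y\ne0}Q^*(y)f_{t,x}(y)^p\le\sum_j\Big(\frac{3\beta_j}{\beta_{j-1}}\Big)^p\Big(\frac{2t}{\beta_j\mu_j}\Big)^{p-1}\le\sum_j\beta_j\Big(\frac{6t}{\beta_{j-1}\mu_j}\Big)^p\le\xi^p.$$

Thus $\|f_{t,x}\mathbf 1_{\{y\ne0\}}\|_p\le\xi$. Averaging over $x\sim Q^*$ gives $\|\mathbf 1_{\{y\ne0\}}\|_p\le\xi$. In particular, $\mathsf K^t(0|x)$ and $Q^*(0)$ both lie in $[1-\xi,1]$, so $|f_{t,x}(0)-1|\le2\xi$. Altogether, $\|f_{t,x}-1\|_p\le4\xi\le1/2$. ∎

A deterministic block needs $t$ states to delay the chain by $t$ steps. Lemma 1 allows the $j$th block to produce almost the same delay with roughly $p^j$ states. This is the source of the logarithm in (2).

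*Proof of Theorem 2.* Let $s=k\wedge t$ and $C_1=8\sum_{i\ge1}i^4p^{1-i}$. For a constant $M\ge1$ chosen below, set $I=\big(\lfloor\log_p(s/(2C_1M))\rfloor\big)_+$. For $j\in[I]$, define

$$\delta_j=\frac1{2\,(j\wedge(I+1-j))^2},\qquad m_j=\left\lceil\frac{Mp^j}{\delta_j^2}\right\rceil,\qquad\mu_j=\frac{(1-\delta_j)t}{m_j}.$$

Then $\sum_j\delta_j\le2$. If $I\ge1$, then $s\ge16$ and

$$\sum_{j\le I}m_j\le C_1Mp^I\le s/2.$$

Hence $\mu_j\ge1$. Whether or not $I\ge1$, at least one of the $k-1$ states outside the hub is left over. Divide the leftover states into blocks $B_{I+1},\dots,B_J$ of size at most $t$, with $\mu_j=1$. These blocks have $T_j\le t$, so they satisfy the hypothesis of Lemma 1.

For $j\le I$, we have $t/\mu_j\le16Mp^jj^4$. Unrolling (12) gives

$$p^{-j}\log\frac1{\beta_j}\le\sum_{i\ge1}p^{-i}\left(i\log2+p\log\frac{96Mp^ii^4}{\xi}\right)\le C_2(1+\log M),$$

where $C_2$ depends only on $p$ and $\gamma$. By [13, Theorem 2.1], a sum $T$ of $m$ independent and identically distributed geometric variables satisfies

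$$\mathbb P(T\ge(1+\delta)\mathbb ET)\le e^{-m(\delta-\log(1+\delta))}\qquad(\delta\ge0).$$

For $\delta\le1/2$, the right side is at most $e^{-m\delta^2/3}$. Since $(1+\delta_j)\mathbb ET_j\le t$, we obtain $\mathbb P(T_j>t)\le e^{-Mp^j/3}$. Now fix $M\ge1\vee\frac4{p-1}$ such that $M/3\ge C_2(1+\log M)$. Lemma 1 then gives $\tau^{\mathsf K}_p\le t$.

Let $x$ be the first state of $B_1$ and $y$ the last state of $B_J$. Starting from $x$, the chain passes through all the blocks before visiting the hub with probability $\beta_J/\beta_1$. This event is independent of the holding times, and on it the chain is at $y$ at time $T=T_1+\dots+T_J-1$. We have

$$\mathbb ET\ge tI-2t+k-2-s/2,\qquad\operatorname{Var}T\le\sum_{j\le I}m_j\mu_j^2\le\frac{t^2}{M(p-1)}\le\frac{t^2}4.$$

By Chebyshev's inequality, $\mathbb P(|T-\mathbb ET|<t)\ge3/4$. Hence some integer $n>\mathbb ET-t$ satisfies $\mathbb P(T=n)\ge1/(4t)$. Since $\mu_J=1$, equation (13) gives $Q^*(y)\le\beta_J/t$. Therefore

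$$f_{n,x}(y)\ge\frac1{4\beta_1}>\gamma,$$

and $t^{\mathsf K}_\gamma(0)>\mathbb ET-t$. The theorem follows because $I\ge\log_ps-\log_p(2C_1M)-1$. ∎

Theorems 1 and 2 also determine the worst-case effect of time reversal. Let $\mathsf K^*$ be the reversed kernel. Its densities are $f^*_{n,y}(x)=f_{n,x}(y)$, so Theorem 1 with $\gamma=3/2$ bounds $\tau_2^{\mathsf K^*}$ from above. Conversely, the Cauchy–Schwarz inequality gives $t^{\mathsf K}_{3/2}(0)\le\tau_2^{\mathsf K}+\tau_2^{\mathsf K^*}$. Among $k$-state chains with $\tau_2^{\mathsf K}\le t$, the largest $\chi^2$-mixing time of the reversal is therefore also $\Psi_2(k,t)+O(t)$.

## V. By-product: Pure Privacy by Composition

We now view kernels as privacy mechanisms. A kernel is $(\varepsilon,\delta)$-LDP exactly when $\eta_{e^\varepsilon}(\mathsf K)\le\delta$ [14], and it is $\varepsilon$-LDP when this holds with $\delta=0$.

A *privacy profile* is a non-increasing function $\Delta:[1,\infty)\to(0,1)$. Let $\mathcal F_{\Delta,k}$ be the set of kernels on $k$ letters with $\eta_\gamma(\mathsf K)\le\Delta(\gamma)$ for all $\gamma\ge1$. Let $N_\Delta(k,\varepsilon)$ be the least $n$ such that $\mathsf K^n$ is $\varepsilon$-LDP for every $\mathsf K\in\mathcal F_{\Delta,k}$, with $N_\Delta(k,\varepsilon)=\infty$ if there is none.

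**Theorem 3.** *Let $k\ge2$ and $\varepsilon>0$. If $\Delta(\gamma)=O(\gamma^{-\kappa})$ for some $\kappa>0$, then*

$$k\le N_\Delta(k,\varepsilon)\le k+C_{\Delta,\varepsilon},$$

*where $C_{\Delta,\varepsilon}$ does not depend on $k$. Otherwise, $N_\Delta(k,\varepsilon)=\infty$.*

The lower bounds use a kernel on $\{0,\dots,k-1\}$ with parameters $0<b_i<a_i$ satisfying $\sum_ia_i\le1/2$. For $i\ge1$, let

$$\mathsf K(i|x)=\begin{cases}a_i,&x=(i-1)\vee1,\\ b_i,&\text{otherwise},\end{cases}\tag{14}$$

and assign the remaining probability to the letter $0$. Write $R_n(i)=\mathsf K^n(i|1)/\mathsf K^n(i|0)$.

**Lemma 2.** *For every $r\ge1$,*

$$R_r(1)\ge1+(1-a_1)(a_1-b_1)^r/b_1.$$

*Moreover, $R_{r+k-2}(k-1)$ can be made arbitrarily close to $R_r(1)$ by taking the ratios $b_2/a_2,\dots,b_{k-1}/a_{k-1}$ sufficiently small, one after another.*

*Proof.* By (14),

$$\mathsf K^{n+1}(i|x)=b_i+(a_i-b_i)\,\mathsf K^n\big((i-1)\vee1\,|\,x\big).$$

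For $i=1$, this gives $\mathsf K^r(1|1)-\mathsf K^r(1|0)=(a_1-b_1)^r$ and $\mathsf K^r(1|0)\le b_1/(1-a_1)$, proving the first claim. The recursion also shows that $\mathsf K^n(i|x)$ depends only on the parameters of index at most $i$. For $i\ge2$ and $n\ge1$, it gives $R_{n+1}(i)\to R_n(i-1)$ as $b_i/a_i\to0$. This proves the second claim. ∎

*Proof of Theorem 3.* Suppose that $\Delta(\gamma)=O(\gamma^{-\kappa})$, and let $\mathsf K\in\mathcal F_{\Delta,k}$. Since $\eta_\gamma(\mathsf K)\to0$, all rows of $\mathsf K$ have the same support. At the cost of one composition, we may restrict to this support and assume that all entries are positive. A support of size one is trivial.

The distribution $Q^*$ is a mixture of rows, so convexity gives $\mathsf E_\gamma(\mathsf K(\cdot|x)\|Q^*)\le\Delta(\gamma)$. Take $p=1+\kappa/2$. The identity $u^p=p(p-1)\int_0^\infty\gamma^{p-2}(u-\gamma)_+\,\mathrm d\gamma$ yields

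$$\|f_{1,x}\|_p^p\le p+p(p-1)\int_1^\infty\gamma^{p-2}\Delta(\gamma)\,\mathrm d\gamma<\infty.$$

Also $\eta_{\mathsf{TV}}(\mathsf K)\le\Delta(1)<1$. By (3), $\tau^{\mathsf K}_p\le t$ for some $t$ depending only on $\Delta$. Theorem 1 with $\gamma-1=(e^\varepsilon-1)/(e^\varepsilon+1)$ now gives the upper bound.

For the lower bounds, use (14) with $a_i=\Delta(\gamma_i)/(2k)$ and $b_i=a_i/\gamma_i$, where $\gamma_i\ge2$. Each letter $i\ge1$ contributes at most $(a_i-\gamma b_i)_+\le\Delta(\gamma)/(2k)$ to the $\mathsf E_\gamma$-divergence between two rows. The letter $0$ contributes nothing if $\gamma\ge2$, and at most $\sum_ia_i\le\Delta(\gamma)/2$ otherwise. Hence $\mathsf K\in\mathcal F_{\Delta,k}$.

By Lemma 2,

$$R_r(1)\ge2^{-r-1}\gamma_1\left(\frac{\Delta(\gamma_1)}{2k}\right)^{r-1}.$$

The right side is unbounded in $\gamma_1$ when $r=1$. If $\Delta$ has no polynomial decay, it is unbounded for every $r$. For each such $r$, taking $\gamma_2,\dots,\gamma_{k-1}$ large shows that $N_\Delta(k,\varepsilon)>r+k-2$. ∎

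For Rényi privacy [15] of order two, an exact result is available. Define

$$D_2(\mathsf K)=\max_{x,x'}\log\sum_z\frac{\mathsf K(z|x)^2}{\mathsf K(z|x')},$$

and let $D_\infty(\mathsf K)$ be the least $\varepsilon$ for which $\mathsf K$ is $\varepsilon$-LDP.

**Theorem 4.** *Let $\mathsf K:\mathcal X\to\mathcal P(\mathcal Z)$, where $\mathcal X$ is any finite set and $|\mathcal Z|=k$. For arbitrary kernels $\mathsf W_1,\dots,\mathsf W_{k-1}:\mathcal Z\to\mathcal P(\mathcal X)$,*

$$D_\infty(\mathsf K\mathsf W_1\mathsf K\cdots\mathsf W_{k-1}\mathsf K)\le D_2(\mathsf K).$$

*Moreover, for every $k\ge2$ and $\rho>0$, the kernels on $k$ letters satisfy*

$$\sup_{D_2(\mathsf K)\le\rho}D_\infty(\mathsf K^k)=\rho,\qquad\sup_{D_2(\mathsf K)\le\rho}D_\infty(\mathsf K^{k-1})=\infty.$$

The proof starts from the decomposition into positive and negative parts that underlies the non-linear SDPI of Balle et al. [16]. The additional step is to track which output letters can still carry the divergence.

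*Proof.* Let $c=e^{D_2(\mathsf K)}-1$, the largest $\chi^2$-divergence between two rows. We may assume $0<c<\infty$. For $B\subseteq\mathcal Z$, put

$$\omega(B)=\max_x\mathsf K(B|x)-\min_x\mathsf K(B|x).$$

This function is subadditive on disjoint sets, and $\omega(B)=\omega(\mathcal Z\setminus B)$. The Cauchy–Schwarz inequality gives $\omega(B)^2\le c\min_x\mathsf K(B|x)$.

Fix two inputs, and let $P_n$ and $Q_n$ be the corresponding output distributions of the $n$th use of $\mathsf K$. Set $\sigma_n=P_n-(1+c)Q_n$, $v_n=\mathsf E_{1+c}(P_n\|Q_n)$ and $v_0=1$. The signed measure entering the $n$th use has total mass $-c$. By data processing, its positive part has some mass $v\le v_{n-1}$. Therefore

$$\sigma_n(B)\le v\max_x\mathsf K(B|x)-(v+c)\min_x\mathsf K(B|x)\le\omega(B)\big(v_{n-1}-\omega(B)\big).\tag{15}$$

Suppose that $v_k>0$. Since $v_n$ is non-increasing, the sets $A_n=\{z:\sigma_n(z)>0\}$ are nonempty for all $n\in[k]$. Let $d_n=\omega(A_n)$. By (15),

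$$0<v_n\le d_n(1-d_n),\qquad v_n\le v_{n-1}^2,\qquad\omega(B)\le v_{n-1}\ \text{ for all }B\subseteq A_n.$$

For $n\le i<k$, it follows that $v_{i+1}\le v_i^2\le d_nv_i$. Hence

$$\sum_{i=n}^{k-1}v_i<\frac{v_n}{1-d_n}\le d_n.$$

Let $U_n=A_{n+1}\cup\dots\cup A_k$. By subadditivity, for $n\in[k]$, every $B\subseteq U_n$ has $\omega(B)<d_n$. Thus neither $A_n$ nor its complement is contained in $U_n$. The first of these facts gives

$$\emptyset=U_k\subsetneq U_{k-1}\subsetneq\dots\subsetneq U_0,$$

so $U_0=\mathcal Z$. But then $\mathcal Z\setminus A_1\subseteq U_1$, contradicting the second fact. We conclude that $v_k=0$, which proves the inequality.

For sharpness, fix $0<c'<e^\rho-1$. Use (14) with $b_1=a_1^2/c'$ and $b_i=a_i^{3/2}$ for $i\ge2$. The $\chi^2$-divergence between any two rows is at most

$$c'+\sum_{i\ge2}\sqrt{a_i}+2\Big(\sum_{i\ge1}a_i\Big)^2.$$

So $D_2(\mathsf K)\le\rho$ once all the $a_i$ are small. As $a_1\to0$, Lemma 2 gives $R_1(1)\to\infty$ and $\liminf R_2(1)\ge1+c'$. The same lemma transfers these ratios to $\mathsf K^{k-1}$ and $\mathsf K^k$, respectively. Letting $c'\uparrow e^\rho-1$ finishes the proof. ∎

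As an example, suppose that $\mathsf K$ adds $\mathcal N(0,\sigma^2)$ noise to a statistic with values in $[0,1]$ and quantizes the result to $k$ levels. Then $D_2(\mathsf K)\le1/\sigma^2$, whereas $D_\infty(\mathsf K)$ is unbounded over the choice of quantizer. By Theorem 4, any cascade of $k$ uses of $\mathsf K$ is $(1/\sigma^2)$-LDP, whichever quantizer is chosen.
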